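# Reach-Scaled Trust Region Policy Optimization: Optimal Logarithmic Regret and Faster Rates for Regularized Imperfect-Information Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Entropy regularization speeds up trust region policy optimization (TRPO) in a fixed Markov decision process (MDP). We show that the speed-up survives when an adversary chooses both the dynamics and the costs of every episode, and the agent sees one trajectory per update. This is the situation of a player in an imperfect-information game. The main idea is to scale the proximity term of each state by an estimate of how often the environment has allowed that state to be reached. On a decision tree with $D$ state-action pairs and regularization coefficient $\lambda$, the resulting method has expected regret $O(D\log N/\lambda)$ after $N$ episodes, provided the range of the regularizer does not exceed that of the cost. We prove a matching asymptotic lower bound **for every tree**. A truncated variant attains the same rate, up to logarithms, with high probability. In self-play it finds an $\epsilon$-equilibrium of a regularized zero-sum game from $\tilde O(D/(\lambda\epsilon))$ plays, which is optimal up to logarithms.

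## 1 Introduction

Policy optimization methods in Reinforcement Learning (RL) are usually run with a penalty on the Kullback-Leibler (KL) divergence to a reference policy. A uniform reference gives entropy regularization.

**TRPO and Regularized MDPs:** Shani, Efroni, and Mannor (2020) identified TRPO (Schulman et al. 2015) with a mirror descent method whose proximity term is scaled by visitation frequencies. They proved that regularization improves its rate from $\tilde O(1/\sqrt N)$ to $\tilde O(1/N)$, and asked for further results on what regularization can achieve. Their sample-based guarantee needs a fixed MDP, an exploratory restart distribution, and $\tilde O(\epsilon^{-3})$ samples.

**Regularization in Games:** Regularized policy updates are also among the most successful methods for imperfect-information games (Perolat et al. 2022; Sokota et al. 2023). There, a player's dynamics change whenever an opponent learns, and the opponent decides which states can be visited. The standard guarantees from sampled play are $\tilde O(\sqrt N)$ regret and $\tilde O(\epsilon^{-2})$ plays per equilibrium (Kozuno et al. 2021; Bai et al. 2022; Fiegel et al. 2023). This leads to our question:

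> ***Does regularization still give faster rates when an opponent controls the dynamics, and how should the proximity term be scaled to obtain them?***

The difficulty is that the penalty is paid only at visited states. Its curvature is therefore unknown, is chosen by the adversary, and may vanish on most of the tree for most of the run. We estimate this curvature from the trajectories and use the estimate as the scaling. Our contributions are:

- We determine the asymptotic minimax regret of every decision tree up to an absolute constant. With unit costs and a regularizer of at most unit range, it is $\Theta(D\log N/\lambda)$ (Theorems 2 and 3). The algorithm has no tuning parameter and does not need to know the tree.
- We prove $\tilde O(D/\lambda)$ regret with high probability, against adaptive adversaries and the best policy in hindsight (Theorem 4).
- In zero-sum self-play, we obtain the optimal duality gap $\tilde O(D/(\lambda N))$ for the average policies. The last policies approach equilibrium at rate $\tilde O(1/N)$ in visitation-weighted squared Hellinger distance (Theorem 5).

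No bound involves a concentrability coefficient, a minimal reach probability, or a factor exponential in $1/\lambda$.

## 2 Mirror Descent in Online Convex Optimization

Given convex losses $f_1,f_2,\dots$, online mirror descent iterates

$$x_{k+1}\in\arg\min_x\ \langle\nabla f_k(x_k),x\rangle+\tfrac1{t_k}B(x,x_k),$$

where $B$ is a Bregman distance. For $\lambda$-strongly convex losses, the choice $t_k=1/(\lambda k)$ gives logarithmic regret (Hazan, Agarwal, and Kale 2007). The weight $1/t_k$ is then the total curvature seen so far.

This schedule fails under changing dynamics, even with exact gradients. Take a state with two actions of costs $0$ and $1$, and a uniform reference. Suppose it is unreachable, and hence not updated, in the first $N/2$ episodes, and is always reached afterwards. The regularized TRPO update moves the log-odds by $u\leftarrow(1-\lambda t_k)u+t_k$. Their distance to the optimum $1/\lambda$ shrinks only by the factor $\prod_{k>N/2}^N(1-1/k)=1/2$, so the regret is linear. Each state needs its own record of curvature.

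## 3 Preliminaries and Notations

A *decision tree* is a finite set $\mathcal S$ of states, where state $s$ has $A_s\ge2$ actions. Each state is either initial or the child of exactly one state-action pair. Thus a state determines the agent's earlier states and actions, which is the usual assumption of perfect recall. Let $\mathcal Z$ be the set of pairs, let $D=|\mathcal Z|=\sum_sA_s$, and let $H$ be the depth.

An *environment* draws an initial state. After each pair, it either draws a child state or stops with a random cost $\hat c\in[0,C_{\max}]$. It may also stop before the first decision, in which case our algorithms do nothing. Write $c(z)$ for the mean cost of stopping after $z$.

A player with perfect recall in a finite extensive-form game faces such an environment, determined by chance and by the other players' policies. Its states are its information sets. A finite-horizon MDP is covered by taking histories as states.

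We call the elements of $\mathcal S\cup\mathcal Z$ *nodes*. An episode $(s_1,a_1,\dots,s_m,a_m)$ *passes through* the nodes $s_1,\dots,s_m$ and then through its last pair $(s_m,a_m)$. For a policy $\pi$, write $\pi_s=\pi(\cdot|s)$. Let $x^\pi(s)$ be the product of the probabilities of the agent's actions leading to $s$, and let $x^\pi(s,a)=x^\pi(s)\pi(a|s)$. The vectors $x^\pi$ form a convex polytope, the sequence form (von Stengel 1996). The probability of passing through a node $n$ is

$$\rho(n)\,x^\pi(n),$$

where the *reach* $\rho(n)\in[0,1]$ depends only on the environment.

For weights $W\ge0$ on the states, define the scaled proximity term

$$B_W(\pi,\pi')=\sum_sW(s)\,x^\pi(s)\,\mathrm{KL}(\pi_s\|\pi'_s).$$

Fix $\lambda>0$ and a reference policy $\pi_0$ with full support. The regularized value is

$$v(\pi)=\mathbb E^\pi\Big[\hat c+\lambda\sum_{h=1}^m\mathrm{KL}(\pi_{s_h}\|\pi_{0,s_h})\Big]=\mathbb E^\pi[\hat c]+\lambda B_\rho(\pi,\pi_0).$$

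Let $\Lambda_s=\max_a\log(1/\pi_0(a|s))\ge\log2$, and let $\Lambda$ be the largest sum of $\Lambda_s$ along a path. For a uniform reference on $A$ actions, $\Lambda=H\log A$. The regularized cost of an episode is at most

$$C_{\max,\lambda}=C_{\max}+\lambda\Lambda.$$

In episode $k=1,\dots,N$, the agent chooses $\pi_k$. An adversary who knows $\pi_k$ and the past then chooses an environment, with reach $\rho_k$ and value $v_k$. The agent observes only its trajectory and its cost. We write $x_k=x^{\pi_k}$, use $\mathbb E_k$ for expectation over episode $k$ given all these choices, and define

$$\mathrm{Reg}_N(\pi)=\sum_{k=1}^N\big(v_k(\pi_k)-v_k(\pi)\big).$$

Unless stated otherwise, $O(\cdot)$ hides absolute constants and $\tilde O(\cdot)$ also hides logarithms.

## 4 Linear Approximation of a Policy's Value

The following standard identities show which curvature has to be estimated. They are proved in Appendix A.

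**Proposition 1 (Linear Approximation).** *In any environment, $v$ is convex in $x^\pi$. If $\pi'$ has full support, then*

$$v(\pi)-v(\pi')=\sum_z\rho(z)\big(x^\pi(z)-x^{\pi'}(z)\big)\Big(c(z)+\lambda\log\frac{x^{\pi'}(z)}{x_0(z)}\Big)+\lambda B_\rho(\pi,\pi').\tag{1}$$

*If $\pi^*$ minimizes $v$, then*

$$v(\pi)-v(\pi^*)=\lambda B_\rho(\pi,\pi^*).\tag{2}$$

By (1), episode $k$ contributes curvature $\lambda\rho_k(s)$ at state $s$. The reach is not observed, but it has the unbiased estimator

$$y_k(s)=\mathbb 1\{\text{episode }k\text{ visits }s\}/x_k(s).$$

This estimator uses only the agent's own action probabilities.

## 5 Reach-Scaled TRPO

Reach-Scaled TRPO minimizes a sampled linear approximation of $v_k$ plus $\lambda B_{W_k}(\pi,\pi_k)$, where $W_k=y_1+\dots+y_k$. A single backward pass over the trajectory solves this problem. Unvisited states keep their policy.

> **PolicyUpdate**$(s,\hat q,t)$
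>
> 1. Compute $\hat v=-\frac1t\log\sum_a\pi_k(a|s)e^{-t\hat q(a)}$.
> 2. Set $\pi_{k+1}(a|s)=\pi_k(a|s)e^{t(\hat v-\hat q(a))}$ and return $\hat v$.

> **Algorithm 1: Reach-Scaled TRPO**
>
> Start with $\pi_1=\pi_0$ and $W_0=0$. In episode $k$:
>
> 1. Play $\pi_k$, and observe $(s_1,a_1,\dots,s_m,a_m)$ and $\hat c$.
> 2. Set $W_k=W_{k-1}+y_k$ and $\hat v_{m+1}=\hat c$.
> 3. For $h=m,\dots,1$, set $\hat v_h=\text{PolicyUpdate}(s_h,\hat q_h,t_h)$, where
>
> $$t_h=\frac{y_k(s_h)}{\lambda W_k(s_h)},\qquad \hat q_h(a)=\frac{\mathbb 1\{a=a_h\}}{\pi_k(a_h|s_h)}\hat v_{h+1}+\lambda\log\frac{\pi_k(a|s_h)}{\pi_0(a|s_h)}.$$

The local step has the form of the NE-TRPO step of Shani et al. (2020). At an initial state visited in every episode, $t_h=1/(\lambda k)$.

**Theorem 2 (Regret: Reach-Scaled TRPO).** *For every tree, adversary, fixed policy $\pi$ and $N\ge1$,*

$$\mathbb E\,\mathrm{Reg}_N(\pi)\le\frac{5\,C_{\max,\lambda}^2\,D}{4\lambda}\log(4N).$$

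No tree admits a better rate, even if the environment never changes.

**Theorem 3 (Lower Bound).** *Fix any tree, any $\pi_0$ with full support, and any $\lambda>0$. Let $R_N$ be the infimum over algorithms of the supremum, over fixed environments, of the expected regret to the optimal policy. Then*

$$\liminf_{N\to\infty}\frac{R_N}{\log N}\ge\frac{C_{\max}^2\,D}{32\lambda}.$$

The proofs are in Appendices C and D. When $\lambda\Lambda\le C_{\max}$, the leading terms differ by a factor of at most $160$. In that regime, neither the shape of the tree nor the adversary's control of the dynamics affects the asymptotic order of the regret.

## 6 Truncated TRPO and Self-Play

Theorem 2 compares with a fixed policy, in expectation. Learning an equilibrium requires more, because the best response to the output depends on the whole run. The obstacle is that the importance weights $1/x_k$ are heavy-tailed.

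### 6.1 Truncated TRPO

We give each node a threshold for its importance weight. An episode that exceeds a threshold is cut there and assigned loss zero, and the threshold is raised slightly. Uncut losses are shifted to be positive, so a cut is optimistic. A threshold becomes large only after many cuts, and their accumulated optimism pays for the variance that the threshold admits.

Fix $N\ge3$ and $\delta\in(0,1)$. For $s\in\mathcal S$ and $z\in\mathcal Z$, set

$$G=C_{\max,\lambda}+\lambda H\log(eN),\quad \iota=\log\frac{2DN^3}{\delta},\quad M_s=600A_s\iota,\quad M_z=\frac{600G\iota}{\lambda}.$$

Since $\Lambda\ge H\log2$, we have $G\le3C_{\max,\lambda}\log(eN)$. Upper bounds on $H$, $\Lambda$ and $D$ may be used in $G$ and $\iota$.

Given thresholds $\theta_k$, call a node $n$ *blocked* if $\theta_k(n)x_k(n)<1$. Call it *open* if neither it nor any state on the path to it is blocked. For this algorithm, redefine

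$$y_k(n)=\mathbb 1\{n\text{ is open and episode }k\text{ passes through }n\}/x_k(n).$$

> **Algorithm 2: Truncated TRPO**
>
> Start with $\pi_1=\pi_0$, $W_0=0$ and $\theta_1\equiv1$. In episode $k$:
>
> 1. Play $\pi_k$ and set $W_k=W_{k-1}+y_k$. Let $s_1,\dots,s_m$ be the open states visited.
> 2. If the episode passes through a blocked node, it is *cut* at the first such node $n$. Set $\hat v_{m+1}=0$ and $\theta_{k+1}(n)=\min\{N,(1+1/M_n)\theta_k(n)\}$. Thresholds change in no other way.
> 3. Otherwise, with $z$ the last pair, set $\hat v_{m+1}=\hat\ell_k:=\hat c+\lambda\log\frac{x_k(z)}{x_0(z)}+2G$.
> 4. For $h=m,\dots,1$, set $\hat v_h=\text{PolicyUpdate}(s_h,\hat q_h,t_h)$, where
>
> $$t_h=\frac{4y_k(s_h)}{\lambda W_k(s_h)},\qquad \hat q_h(a)=\mathbb 1\{a=a_h\}\min\Big\{\frac{\hat v_{h+1}}{\pi_k(a_h|s_h)},\frac1{t_h}\Big\}.$$

The step size spends only a quarter of the estimated curvature. The remainder absorbs the sampling noise.

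**Theorem 4 (Regret: Truncated TRPO).** *Against any adversary, with probability at least $1-\delta$,*

$$\max_\pi\mathrm{Reg}_N(\pi)=O\Big(\frac{G^2D\iota^2}{\lambda}\Big)=\tilde O\Big(\frac{C_{\max,\lambda}^2D}{\lambda}\Big).$$

The proof is in Appendix E.

### 6.2 Self-Play

Consider a finite two-player zero-sum game with perfect recall, in which player 1 pays $\hat c\in[0,1]$. The players use policies $\pi$ and $\sigma$. Let $K_i$ be the sum of player $i$'s KL penalties over the states it visits. The regularized game is

$$V(\pi,\sigma)=\mathbb E^{\pi,\sigma}[\hat c+\lambda K_1-\lambda K_2].$$

This is the objective behind the reward transformation of Perolat et al. (2021). It is continuous and convex-concave in sequence form, so it has a saddle point $(\pi^*,\sigma^*)$.

Here $H$ and $\Lambda$ bound the corresponding quantities of both trees, and $D$ is their total number of pairs. Both players run Algorithm 2 with $C_{\max}=1+\lambda\Lambda$. Their costs are $\hat c-\lambda K_2+\lambda\Lambda$ and $1-\hat c-\lambda K_1+\lambda\Lambda$, respectively. Each player thus sees its own trajectory and one number, which includes the opponent's realized penalty. Let $\bar\pi$ and $\bar\sigma$ be the sequence-form averages of the first $N$ policies.

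**Theorem 5 (Convergence Rate: Self-Play).** *With probability at least $1-2\delta$, both of the following hold.*

1. *(Average policies)*
$$\max_\sigma V(\bar\pi,\sigma)-\min_\pi V(\pi,\bar\sigma)=O\Big(\frac{G^2D\iota^2}{\lambda N}\Big).$$
2. *(Last policies) With the sum taken over the states visited by player 1,*
$$\mathbb E^{\pi^*,\sigma^*}\Big[\frac1H\sum_h\big\|\sqrt{\pi_{N+1,s_h}}-\sqrt{\pi^*_{s_h}}\big\|_2^2\Big]=O\Big(\frac{G^2D\iota^2}{\lambda^2N}\Big).$$
*The same bound holds for player 2.*

*Conversely, let $S\ge1$, $A\ge2$ and $D=SA$. On games of size $D$ with uniform references, any method that uses $N$ plays has worst-case expected duality gap at least $(1-o(1))D/(32\lambda N)$ as $N\to\infty$.*

The proof is in Appendix F. Table 1 compares the guarantees.

| Work | Environment | Regularized | Guarantee |
|---|---|---|---|
| Shani et al. (2020) | Fixed MDP with restarts | Yes | $\tilde O(\epsilon^{-3})$ samples |
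| Zhao et al. (2025) | Fixed MDP | Yes | Polylogarithmic regret |
| Ji et al. (2026) | Fixed $A$-armed bandit | Yes | $\tilde O(A\log^2N/\lambda)$ regret |
| Fiegel et al. (2023) | Adversarial tree | No | $\tilde O(\sqrt N)$ regret, $\tilde O(\epsilon^{-2})$ plays |
| This work | Adversarial tree | Yes | $\Theta(D\log N/\lambda)$ regret, $\tilde\Theta(D/(\lambda\epsilon))$ plays |

*Table 1: Comparison with earlier guarantees. The last row takes unit costs and $\lambda\Lambda\le1$.*

**Remark 1 (General-Sum Games).** Suppose any number of players run Algorithm 2, each on its own cost. By Theorem 4, the uniform distribution over the $N$ policy profiles is, with high probability, an $\tilde O(C_{\max,\lambda}^2D/(\lambda N))$-coarse correlated equilibrium of the regularized game. No penalties need to be exchanged.

**Remark 2 (What Is Being Solved?).** The fast rates concern the regularized objective. The unregularized regret is at most $\mathrm{Reg}_N(\pi)+\lambda\Lambda N$. For unit costs and $N\ge\Lambda D$, choosing $\lambda=\sqrt{D/(\Lambda N)}$ gives a bound of the usual form, $\tilde O(\sqrt{\Lambda DN})$.

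## 7 Related Works

After Shani et al. (2020), Tiapkin et al. (2023) obtained $\tilde O(1/\epsilon)$ sample complexity for regularized MDPs, and Zhao et al. (2025) obtained logarithmic regret. For stochastic bandits, Ji et al. (2026) proved an upper bound of order $\log^2N$ and a lower bound of order $\log N$, and left the gap open. The one-state case of Theorems 2 and 3 closes it for expected regret with bounded costs. Nayak et al. (2025) proved logarithmic bounds for regularized zero-sum matrix and Markov games in which one algorithm controls both players. These methods rely on estimating a fixed environment.

In extensive-form games, Perolat et al. (2021) analyzed regularized dynamics in continuous time. Sokota et al. (2023) proved linear convergence with exact gradients, for a regularizer with fixed weights. Liu, Farina, and Ozdaglar (2025) proved best-iterate convergence from trajectories for a regularizer weighted by both players. For unregularized games, Fiegel et al. (2026) studied last-iterate rates, and Wang et al. (2026) studied MDPs with adversarial dynamics. We know of no earlier logarithmic regret bound for regularized play against arbitrary opponents under trajectory feedback in imperfect-information games.

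Several ingredients come from earlier work. The term $B_W$ is a dilated entropy (Hoda et al. 2010). Updating it along a single trajectory is due to Kozuno et al. (2021), and Li and Tsuchiya (2026) use the same soft backup in MDPs. The closest algorithm is the Adaptive FTRL of Fiegel et al. (2023), which sets its learning rates from estimated cumulative reach to obtain $\sqrt N$ regret. Unknown trees are studied further in arXiv:2612.33765 and arXiv:2612.47225. Lee et al. (2020) introduced the idea of paying for variance with a negative term proportional to the largest importance weight. They produce that term with a log-barrier, whereas we use truncation.

## 8 Conclusions and Future Work

Scaling the proximity term by cumulative estimated reach preserves the benefit of regularization under arbitrary changes of the dynamics. It gives the optimal order of regret on every tree and near-optimal sample complexity for regularized equilibria.

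Three questions remain. Our bounds do not match when $\lambda\Lambda\gg C_{\max}$. The last-iterate bound weights states by their equilibrium visitation, and we do not prove a polynomial bound on the exploitability of the last iterate. Finally, the analysis is tabular, and it is unclear how to maintain $W_k$ under function approximation.

---

# Appendices

## A Proof of Proposition 1

By the chain rule,

$$B_\rho(\pi,\pi')=\sum_z\rho(z)x^\pi(z)\log\frac{x^\pi(z)}{x^{\pi'}(z)}.$$

This is the KL divergence between the laws of the two trajectories. It dominates their squared Hellinger distance, so

$$\sum_z\rho(z)\big(\sqrt{x^\pi(z)}-\sqrt{x^{\pi'}(z)}\big)^2\le B_\rho(\pi,\pi').\tag{3}$$

Up to a constant coming from episodes with no decision,

$$v(\pi)=\sum_z\rho(z)x^\pi(z)\Big(c(z)+\lambda\log\frac{x^\pi(z)}{x_0(z)}\Big).$$

This is convex in $x^\pi$. Splitting the logarithm at $x^{\pi'}(z)$ gives (1).

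For (2), work backward from the leaves. Let $q^\circ(z)$ be the expectation, after $z$, of the cost if the episode stops and of $v^\circ(s')$ if it moves to $s'$. Set

$$v^\circ(s)=-\lambda\log\sum_a\pi_0(a|s)e^{-q^\circ(s,a)/\lambda},\qquad \pi^\circ(a|s)=\pi_0(a|s)e^{(v^\circ(s)-q^\circ(s,a))/\lambda}.\tag{4}$$

Then

$$\lambda\mathrm{KL}(\pi_s\|\pi_{0,s})=\lambda\mathrm{KL}(\pi_s\|\pi^\circ_s)+v^\circ(s)-\langle\pi_s,q^\circ(s,\cdot)\rangle.$$

Summing along a trajectory and taking expectations gives $v(\pi)=v(\pi^\circ)+\lambda B_\rho(\pi,\pi^\circ)$. Since $\pi^\circ$ has full support, induction from the initial states shows that every minimizer agrees with $\pi^\circ$ wherever $\rho(s)>0$. This proves (2). ∎

## B Fundamental Inequality

Both algorithms use $t_h=y_k(s_h)/(\tau W_k(s_h))$ and satisfy

$$\hat q_h(a)\le\frac{\mathbb 1\{a=a_h\}}{\pi_k(a_h|s_h)}\hat v_{h+1}+r_h(a).\tag{5}$$

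In Algorithm 1, $\tau=\lambda$ and $r_h=\lambda\log(\pi_{k,s_h}/\pi_{0,s_h})$. In Algorithm 2, $\tau=\lambda/4$ and $r_h=0$. Define

$$\hat L_k(\pi)=\frac{x^\pi(s_m,a_m)}{x_k(s_m,a_m)}\hat v_{m+1}+\sum_{h=1}^m\frac{x^\pi(s_h)}{x_k(s_h)}\langle\pi_{s_h},r_h\rangle,\qquad g_{k,h}=\hat v_{h+1}+\langle\pi_{k,s_h},r_h\rangle-\hat v_h,$$

with $\hat L_k=0$ if $m=0$. All iterates have full support.

**Lemma 6 (fundamental inequality).** *For every run and every $\pi$,*

$$\sum_k\big(\hat L_k(\pi_k)-\hat L_k(\pi)-\tau B_{y_k}(\pi,\pi_k)\big)+\tau B_{W_N}(\pi,\pi_{N+1})\le\sum_{k,h}g_{k,h}.$$

*Moreover, the step sizes used at a state $s$ sum to at most $\tau^{-1}\log(1+eW_N(s))$.*

*Proof.* Let $w_h=x^\pi(s_h)/x_k(s_h)$ and $w_{m+1}=x^\pi(s_m,a_m)/x_k(s_m,a_m)$. Then $w_1=1$ and $w_{h+1}=w_h\pi(a_h|s_h)/\pi_k(a_h|s_h)$. The update rule and (5) give

$$\begin{aligned}
\tau B_{W_k}(\pi,\pi_k)-\tau B_{W_k}(\pi,\pi_{k+1})&=\sum_hw_h\big(\hat v_h-\langle\pi_{s_h},\hat q_h\rangle\big)\\
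&\ge\sum_h\big(w_h\hat v_h-w_{h+1}\hat v_{h+1}-w_h\langle\pi_{s_h},r_h\rangle\big)\\
&=\hat v_1-\hat L_k(\pi).
\end{aligned}$$

Also $\hat v_1=\hat L_k(\pi_k)-\sum_hg_{k,h}$. Substitute $B_{W_k}(\pi,\pi_k)=B_{W_{k-1}}(\pi,\pi_k)+B_{y_k}(\pi,\pi_k)$ and sum over $k$ to get the first claim.

The first nonzero term of $\sum_ky_k(s)/W_k(s)$ equals $1$, and from then on $W_k(s)\ge1$. Each later term is at most $\log(W_k(s)/W_{k-1}(s))$. This gives the second claim. ∎

## C Proof of Theorem 2

Fix a step $h$ of episode $k$. Abbreviate $s=s_h$, $p=\pi_{k,s}$, $t=t_h$ and $u=\log(p/\pi_{0,s})$. Let $\alpha=\lambda t\in(0,1]$.

**Range of the values.** If $\hat v_{h+1}\ge0$, Hölder's inequality gives

$$e^{-t\hat v_h}\le\sum_ap(a)^{1-\alpha}\pi_0(a|s)^\alpha\le1.$$

Jensen's inequality gives $\hat v_h\le\langle p,\hat q_h\rangle\le\hat v_{h+1}+\lambda\Lambda_s$. By backward induction, $\hat v_{h+1}\ge0$ and $\hat v_{h+1}+\lambda\Lambda_s\le C_{\max,\lambda}$.

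**The local error.** Let $\phi(b)=e^{-b}-1+b\ge0$. From $\log b\le b-1$,

$$g_{k,h}=\langle p,\hat q_h\rangle+\frac1t\log\langle p,e^{-t\hat q_h}\rangle\le\frac1t\sum_ap(a)\,\phi(t\hat q_h(a)).$$

For $b\ge0$ we have $\phi(b)\le b^2/2$. Hence the actions with $\hat q_h(a)\ge0$ contribute at most

$$\frac t2\sum_ap(a)\Big(\frac{\mathbb 1\{a=a_h\}\hat v_{h+1}}{p(a_h)}+\lambda\Lambda_s\Big)^2\le\frac{t\,C_{\max,\lambda}^2}{2p(a_h)}.$$

For the other actions, $\alpha u(a)\le t\hat q_h(a)<0$. The power series of $\phi$ then gives $\phi(t\hat q_h(a))\le\alpha^2\phi(u(a))$. Since $\sum_ap(a)\phi(u(a))=\mathrm{KL}(p\|\pi_{0,s})\le\Lambda_s$, these actions contribute at most

$$t\lambda^2\Lambda_s\le\frac{t\,C_{\max,\lambda}^2}{\log2}\le\tfrac34\,tA_sC_{\max,\lambda}^2.$$

**Summation.** The step size is fixed before $a_h$ is drawn, and $1/p(a_h)$ has conditional mean $A_s$. Also $\mathbb EW_N(s)\le N$. The second claim of Lemma 6 and Jensen's inequality yield

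$$\mathbb E\sum_{k,h}g_{k,h}\le\frac{5C_{\max,\lambda}^2}{4\lambda}\sum_sA_s\log(1+eN)\le\frac{5C_{\max,\lambda}^2D}{4\lambda}\log(4N).$$

Finally,

$$\hat L_k(\pi)+\lambda B_{y_k}(\pi,\pi_k)=\frac{x^\pi(s_m,a_m)}{x_k(s_m,a_m)}\hat c+\lambda B_{y_k}(\pi,\pi_0).$$

Its conditional mean is $v_k(\pi)$, up to a constant independent of $\pi$. Taking expectations in Lemma 6 completes the proof. ∎

## D Proof of Theorem 3

We use the van Trees inequality (Gill and Levit 1995) in the following form. Let $\mu$ have a $C^1$ prior density on a cube, vanishing on the boundary, with finite Fisher information $I_u$ in direction $u$. Let the data have a smooth likelihood with Fisher information $J_u(\mu)$ in that direction. Then, for every $C^1$ function $\psi$ and every estimator $\hat\psi$,

$$\mathbb E(\hat\psi-\psi(\mu))^2\ge\frac{(\mathbb E\,\partial_u\psi(\mu))^2}{\mathbb EJ_u(\mu)+I_u}.$$

By scaling the costs and $\lambda$ together, assume $C_{\max}=1$. Fix dynamics with $\rho(s)>0$ for all $s$. Let the cost of stopping after $z$ be Bernoulli with mean $\mu_z$. Write $\pi^\mu$ for the optimal policy (4). It is smooth in $\mu$ and equals $\pi_0$ at $\mu\equiv\frac12$.

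**Reduction to a quadratic loss.** Put

$$d(s)=\rho(s)x_0(s),\qquad d(s,a)=d(s)\pi_0(a|s),\qquad Q(\Delta)=\frac12\sum_{s,a}\frac{d(s)\Delta(a|s)^2}{\pi_0(a|s)}.$$

For small $\kappa>0$, let $U_\kappa$ be the set of policies with $|\pi(a|s)/\pi_0(a|s)-1|<\kappa$ everywhere. In this appendix, constants in $O(\kappa)$ may depend on the tree.

Taylor's theorem gives $\mathrm{KL}(p\|p')\ge\frac12\sum_a(p_a-p'_a)^2/\max\{p_a,p'_a\}$. Hence

$$B_\rho(\pi,\pi')\ge(1-O(\kappa))\,Q(\pi-\pi')\qquad\text{for }\pi,\pi'\in U_\kappa.$$

For full-support $\pi'$, the term $B_\rho(\pi,\pi')$ is continuous and vanishes only at $\pi=\pi'$. By compactness, there is $\beta>0$ such that $B_\rho(\pi,\pi')\ge\beta$ whenever $\pi\notin U_\kappa$ and $\pi'\in U_{\kappa/2}$.

Choose $0<r\le\kappa$ so small that $\pi^\mu\in U_{\kappa/2}$ and $Q(\pi_0-\pi^\mu)\le\beta$ throughout the cube $[\frac12-r,\frac12+r]^{\mathcal Z}$. Put a product squared-cosine prior on this cube. Define $\hat\pi_k=\pi_k$ if $\pi_k\in U_\kappa$, and $\hat\pi_k=\pi_0$ otherwise. In both cases, (2) gives

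$$v(\pi_k)-v(\pi^\mu)\ge(1-O(\kappa))\,\lambda\,Q(\hat\pi_k-\pi^\mu).$$

**Estimation error at one pair.** Fix $z=(s,a)$, and let $u$ be the indicator of $z$ and of all pairs below it. Moving $\mu$ along $u$ raises $q^\circ(s,a)$ at unit rate and does not change $q^\circ(s,a')$ for $a'\ne a$. Therefore

$$\partial_u\pi^\mu(a|s)=-\pi^\mu(a|s)\big(1-\pi^\mu(a|s)\big)/\lambda.$$

Let $n_k(z)$ count the episodes before $k$ in which $a$ was played at $s$. The score in direction $u$ is a sum of martingale differences, one for each such episode. Each has conditional variance at most $(\frac14-r^2)^{-1}$, so $\mathbb EJ_u\le\mathbb En_k(z)/(\frac14-r^2)$.

Apply the van Trees inequality to each coordinate of $\hat\pi_k$. For a constant $I$ independent of $k$, $N$ and the algorithm,

$$\mathbb E\big[v(\pi_k)-v(\pi^\mu)\big]\ge\frac{1-O(\kappa)}{8\lambda}\sum_{s,a}\frac{d(s,a)\,(1-\pi_0(a|s))^2}{\mathbb En_k(s,a)+I}.\tag{6}$$

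This holds however the earlier episodes were played.

**Summation.** Let $R$ be the Bayes regret over $N$ episodes. If $R>\log^2N$, the claimed bound holds for large $N$, so assume otherwise. Each episode with $\pi_k\notin U_\kappa$ costs at least $\lambda\beta$. Consequently,

$$\mathbb En_k(z)\le(1+O(\kappa))\,k\,d(z)+\frac{\log^2N}{\lambda\beta}.$$

Summing (6) over $k$ gives, uniformly over algorithms,

$$R\ge\frac{(1-O(\kappa)-o(1))\log N}{8\lambda}\sum_{s,a}(1-\pi_0(a|s))^2.$$

By Cauchy-Schwarz, $\sum_a(1-\pi_0(a|s))^2\ge(A_s-1)^2/A_s\ge A_s/4$. Let $N\to\infty$ and then $\kappa\to0$. ∎

## E Proof of Theorem 4

### E.1 Bounds on the Updates

By induction on $k$, we have $\hat q_h\ge0$ and

$$\pi_k(a|s)\ge\frac{\pi_0(a|s)}{eN},\qquad G\le\hat\ell_k\le3G,\qquad0\le\hat v_h\le\hat v_{h+1}\le3G.\tag{7}$$

Indeed, the first bound implies the second, for every possible last pair. The second implies $\hat q_h\ge0$ and the third, by Jensen's inequality and backward induction on $h$. A probability can therefore decrease only for an action played in an uncut episode. Such an action has probability at least $1/N$, and it loses at most a factor $e$ because $t_h\hat q_h\le1$. This gives the first bound for $k+1$.

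In particular, $\log(1/\pi_k(a|s))\le G/\lambda$. We will also use $G\ge\lambda H\log(eN)\ge\lambda$ and $y_k(n)\le\theta_k(n)\le N$.

The local error satisfies

$$g_{k,h}\le\min\{3G,\ 9G^2t_h/\pi_k(a_h|s_h)\}.\tag{8}$$

To see this, note that always $g_{k,h}\le\hat v_{h+1}$. If the cap $1/t_h$ is active, then $\hat v_{h+1}\le t_h\hat v_{h+1}^2/\pi_k(a_h|s_h)$. Otherwise, use $\phi(b)\le b^2/2$ as in Appendix C.

### E.2 Approximation Error Bounds

Let $X_i\le1/\eta$ be a finite adapted sequence, where $\eta>0$. Since $e^b\le1+b+b^2$ for $b\le1$, Markov's inequality shows that, with probability at least $1-e^{-\xi}$,

$$\sum_i(X_i-\mathbb E_iX_i)\le\eta\sum_i\mathbb E_iX_i^2+\xi/\eta\tag{9}$$

(cf. Beygelzimer et al. 2011). For $X_i\in[0,b]$, apply this to $X_i$ with $\eta=1/b$ and to $-X_i$ with $\eta=1/(2b)$. Each of the following then holds with that probability:

$$\sum_iX_i\le2\sum_i\mathbb E_iX_i+b\xi,\qquad\sum_i\mathbb E_iX_i\le2\sum_iX_i+4b\xi.\tag{10}$$

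Let $\mathcal C_k$ be the set of nodes that are the first blocked node on their path in episode $k$. Define

$$\bar\theta(n)=\theta_{N+1}(n),\qquad b(n)=\sum_k\rho_k(n)\mathbb 1\{n\in\mathcal C_k\}.$$

Note that $\sum_nM_n\le1200DG\iota/\lambda$.

**Lemma 7 (concentration).** *With probability at least $1-\delta$, all of the following hold.*

1. $\sum_{k,h}g_{k,h}=O(G^2D\iota/\lambda)$.
2. $\sum_k\sum_{n\in\mathcal C_k}\rho_k(n)x_k(n)=O(GD\iota^2/\lambda)$.
3. *For every node $n$, $M_n\bar\theta(n)\le4b(n)+2M_n$.*
4. *For every state $s$ and every distribution $p$ on its actions,*
$$\sum_k\big(y_k(s)-2\rho_k(s)\big)\mathrm{KL}(p\|\pi_{k,s})\le4A_s\iota\,\bar\theta(s)G/\lambda.$$
5. *For every pair $z$ and every $x\in[0,1]$, the variables $X_k=(x-x_k(z))y_k(z)\hat\ell_k$ satisfy*
$$\sum_k(X_k-\mathbb E_kX_k)\le\frac\lambda2\sum_k\rho_k(z)\big(\sqrt x-\sqrt{x_k(z)}\big)^2+\frac{72G^2\iota}\lambda\big(1+x\bar\theta(z)\big).$$
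6. *For every state $s$, $\sum_k\mathbb E_ky_k(s)\le2W_N(s)+8\iota\bar\theta(s)$.*

*Proof.* We take $\xi=\iota$ except in claim 4.

*Claim 1.* Apply (10) to the right side of (8), indexed by decisions at open states. Its mean before the action is drawn is at most $9G^2A_{s_h}t_h$. By Lemma 6 and $W_N\le N^2$, these means sum to at most $36G^2D\log(1+eN^2)/\lambda$.

*Claim 2.* The left side is the sum of the conditional probabilities of a cut. A blocked node with threshold $N$ has $x_k(n)<1/N$, so such terms total at most $1$ per node. At most $1+2M_n\log N$ cuts occur at $n$ while its threshold is below $N$. Apply the second part of (10) to the indicator that the episode has a cut of this latter kind.

For claims 3 to 6, fix the node $n$ and a power of two $\Theta\in[1,2N)$. Apply the concentration bound to the episodes with $\theta_k(n)\le\Theta$, which is a predictable condition. After a union bound over $\Theta$, select $\Theta\in[\bar\theta(n),2\bar\theta(n))$. This choice includes all episodes.

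*Claim 3.* Let $X_k=\theta_k(n)\mathbb 1\{\text{episode }k\text{ is cut at }n\}$. Blocked nodes satisfy $\theta_kx_k<1$, so $\sum_k\mathbb E_kX_k\le b(n)$. The threshold update and (10) give

$$M_n(\bar\theta(n)-1)\le\sum_kX_k\le2b(n)+2\iota\bar\theta(n).$$

Rearrange, using $2\iota\le M_n/2$.

*Claim 4.* The variables $y_k(s)\mathrm{KL}(p\|\pi_{k,s})$ lie in $[0,\Theta G/\lambda]$, and $\mathbb E_ky_k(s)\le\rho_k(s)$. Apply (10) with $\xi=A_s\iota$ to each $p$ whose entries are multiples of $1/N$. There are at most $(N+1)^{A_s-1}$ of these, so their total failure probability is at most $e^{-\iota}$. On this grid the bound is $2A_s\iota\bar\theta(s)G/\lambda$.

Any $p$ is within $1/N$ of a grid point in every coordinate. Rounding changes each $p_a\log p_a$ by at most $(\log N)/N$, and hence each KL term by at most $2A_sG/(\lambda N)$. The total change is at most $6A_s\bar\theta(s)G/\lambda$. Since $\iota\ge3$, the claim follows.

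*Claim 5.* We have $X_k\le3Gx\Theta$, and $X_k=0$ unless $z$ is open. For open $z$,

$$\mathbb E_kX_k^2\le9G^2\rho_k(z)\frac{(x-x_k(z))^2}{x_k(z)}\le18G^2(1+x\Theta)\,\rho_k(z)\big(\sqrt x-\sqrt{x_k(z)}\big)^2.$$

Apply (9) with $\eta=\lambda/(36G^2(1+x\Theta))$ to each $x$ for which $\sqrt x$ is a multiple of $N^{-2}$. This proves the claim on the grid, with last term $36G^2\iota(1+2x\bar\theta(z))/\lambda$.

For general $x$, round $\sqrt x$ down. The left side changes by at most $6G$, and the first term on the right by at most $G$. Both changes are absorbed, because $7G\le36G^2\iota/\lambda$.

*Claim 6.* This is the second part of (10) for $y_k(s)\in[0,\Theta]$.

There are at most $N$ values of $\Theta$, and $|\mathcal S|\le D/2$. The total failure probability is therefore at most $(2+DN(N^2+\frac72))e^{-\iota}\le\delta$. ∎

### E.3 Completing the Proof

We prove a stronger statement, which Appendix F also uses. On the event of Lemma 7, every $\pi$ satisfies

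$$\mathrm{Reg}_N(\pi)+\frac\lambda4B_{W_N}(\pi,\pi_{N+1})+\frac G2\sum_nx^\pi(n)b(n)\le\mathcal R,\tag{11}$$

where $\mathcal R$ is an absolute constant times $G^2D\iota^2/\lambda$.

Let $\ell_k(z)\in[G,3G]$ be the mean of $\hat\ell_k$ given that the last pair is $z$. The shift $2G$ cancels in (1), because $\sum_z\rho_k(z)x^\pi(z)$ does not depend on $\pi$. Thus

$$v_k(\pi_k)-v_k(\pi)=\sum_z\rho_k(z)\big(x_k(z)-x^\pi(z)\big)\ell_k(z)-\lambda B_{\rho_k}(\pi,\pi_k).$$

The open pairs contribute $\mathbb E_k[\hat L_k(\pi_k)-\hat L_k(\pi)]$. An episode ends at a pair that is not open exactly when it passes through a node of $\mathcal C_k$, and that node is unique. So the remaining pairs contribute at most

$$\sum_{n\in\mathcal C_k}\rho_k(n)\big(3Gx_k(n)-Gx^\pi(n)\big).$$

Write $\mathcal K=\sum_kB_{\rho_k}(\pi,\pi_k)$. By claim 2,

$$\mathrm{Reg}_N(\pi)\le\sum_k\mathbb E_k\big[\hat L_k(\pi_k)-\hat L_k(\pi)\big]-\lambda\mathcal K-G\sum_nx^\pi(n)b(n)+O(G^2D\iota^2/\lambda).$$

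By claim 5 with $x=x^\pi(z)$, together with (3), removing the conditional expectations costs at most

$$\frac\lambda2\mathcal K+\frac G8\sum_zx^\pi(z)M_z\bar\theta(z)+\frac{72G^2D\iota}\lambda.$$

By Lemma 6 and claims 1 and 4,

$$\sum_k\big(\hat L_k(\pi_k)-\hat L_k(\pi)\big)+\frac\lambda4B_{W_N}(\pi,\pi_{N+1})\le\frac\lambda2\mathcal K+\frac G8\sum_sx^\pi(s)M_s\bar\theta(s)+O(G^2D\iota/\lambda).$$

When we combine these three bounds, the terms in $\mathcal K$ cancel. By claim 3, the threshold terms total at most

$$\frac G2\sum_nx^\pi(n)b(n)+\frac G4\sum_nM_n.$$

This proves (11), and with it Theorem 4. ∎

## F Proof of Theorem 5

Up to additive constants, the players' values in episode $k$ are $V(\cdot,\sigma_k)$ and $-V(\pi_k,\cdot)$. Work on the event that Lemma 7 holds for both players. Their regrets against $\pi$ and $\sigma$ sum to

$$\sum_k\big(V(\pi_k,\sigma)-V(\pi,\sigma_k)\big).\tag{12}$$

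**Average policies.** By (11), this sum is at most $2\mathcal R$. By convexity and concavity in sequence form, it is at least $N(V(\bar\pi,\sigma)-V(\pi,\bar\sigma))$. Maximize over $\pi$ and $\sigma$.

**Last policies.** Let $P^*$ and $P_k$ be the laws of a play under $(\pi^*,\sigma^*)$ and $(\pi^*,\sigma_k)$. We have $V(\pi_k,\sigma^*)\ge V(\pi^*,\sigma^*)$. Identity (2) for player 2 gives

$$V(\pi^*,\sigma^*)-V(\pi^*,\sigma_k)=\lambda\,\mathrm{KL}(P_k\|P^*).$$

Now add the two copies of (11) at $(\pi^*,\sigma^*)$ and use (12). With $x^*=x^{\pi^*}$, and with $W_N$ and $b$ those of player 1,

$$\lambda\sum_k\mathrm{KL}(P_k\|P^*)+\frac\lambda4B_{W_N}(\pi^*,\pi_{N+1})+\frac G2\sum_nx^*(n)b(n)\le2\mathcal R.\tag{13}$$

Let

$$f(s)=\big\|\sqrt{\pi_{N+1,s}}-\sqrt{\pi^*_s}\big\|_2^2\le\min\{2,\mathrm{KL}(\pi^*_s\|\pi_{N+1,s})\}.$$

View $F=\sum_hf(s_h)\in[0,2H]$ as a function of a play. States that are not open are reached only through $\mathcal C_k$, and $\mathbb E_ky_k(s)=\rho_k(s)\mathbb 1\{s\text{ is open}\}$. Hence

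$$\sum_k\mathbb E_{P_k}F\le\sum_sx^*(s)f(s)\sum_k\mathbb E_ky_k(s)+2H\sum_nx^*(n)b(n).$$

By claims 6 and 3 of Lemma 7, the right side is at most

$$2B_{W_N}(\pi^*,\pi_{N+1})+(2H+4)\sum_nx^*(n)b(n)+2\sum_sM_s.$$

This is $O(\mathcal R/\lambda)$, by (13) and $G\ge\lambda H$.

Pointwise, $P^*\le2P_k+2(\sqrt{P^*}-\sqrt{P_k})^2$. Therefore

$$\mathbb E_{P^*}F\le2\,\mathbb E_{P_k}F+4H\,\mathrm{KL}(P_k\|P^*).$$

Summing over $k$ and using (13) gives $\mathbb E_{P^*}F=O(H\mathcal R/(\lambda N))$, as claimed. The argument for player 2 is symmetric.

**Converse.** Let player 2 have no moves. Let player 1 observe one of $S$ equally likely states and choose one of $A$ actions, with the Bernoulli costs of Appendix D. The duality gap is then the suboptimality of player 1's output.

Apply (6) to that output, with $k=N+1$. Here $d(s,a)=1/D$, $(1-\pi_0(a|s))^2\ge\frac14$, and $\sum_zn_{N+1}(z)=N$. By Jensen's inequality, the Bayes expected gap is at least

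$$\frac{1-O(\kappa)}{32\lambda\,(N/D+I)}.$$

Let $N\to\infty$ and then $\kappa\to0$. ∎
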